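# LASSO-IMC: Sample-Optimal Guarantees for Noisy Low-Rank Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear-norm-penalized least squares is the standard estimator for noisy matrix completion and inductive matrix completion (IMC). Its known error bounds either lose a dimension factor, fail to vanish with the noise, or need a sample size quadratic in the rank and polynomial in the condition number. We remove these restrictions. For an incoherent rank-$r$ matrix of dimension $d$ whose singular values exceed the noise level, the optimal $O(rd\log d)$ samples suffice, whatever the condition number. The solution is unique, has rank exactly $r$, and is itself incoherent. Its error has the minimax order, up to a factor that is constant when $r\ge\log d$ or the sample size is at least of order $d\log^2 d$. With $n$ features whose projections are bounded in the maximum norm, $O(rn\log n)$ samples suffice. With $r^2$ times as many samples, no condition on the singular values is needed.

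## 1 Introduction

Recommendation, sensing and imaging all require a large matrix to be filled in from a few noisy entries. IMC uses $n$ known row and column features to make this possible with far fewer samples (Jain and Dhillon, 2013). For exact entries, Xu et al. (2013) obtained recovery from $O(rn\log n\log d)$ samples by convex relaxation. The factored method of Zhang et al. (2018) uses $O(r^2n\log n\log d)$ samples and a projection that enforces incoherence. Yu et al. (2022) state the same bound for a variance-reduced method. They also report two observations that their analysis leaves unexplained: $O(rn\log n)$ samples seem to suffice, and the projection is never active. Yang and Ma (2026) analyze projected gradient descent for noisy IMC.

These observations point to a question that, to our knowledge, has been open even without features. *Is the plain least-squares estimate accurate and incoherent as soon as the sample size makes recovery possible?*

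For exact entries, order $rd\log d$ samples are necessary (Candès and Tao, 2010). Following Ding and Chen (2020), this number was recently shown to suffice for nuclear norm minimization (Hariri, 2026; Yan et al., 2026). Nonconvex methods come within a logarithmic factor (Cai et al., 2026).

Nevertheless, exact recovery does not give the right error under noise. The bound of Candès and Plan (2010) loses a dimension factor, and such a loss does occur for adversarial noise (Krahmer and Stöger, 2021). The bounds of Koltchinskii et al. (2011) and Negahban and Wainwright (2012) do not vanish with the noise. The closest result is that of Chen et al. (2020). They reach the minimax rate for bounded condition number $\kappa$, but need order $\kappa^4r^2d\log^3d$ samples, and they leave the dependence on $r$ and $\kappa$ as an open problem. McRae (2024) bounds the rank of the solution under the restricted isometry property, which fails for matrix completion, and asks for results without it.

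In this paper, we answer the question for the nuclear-norm-penalized estimator, which we call LASSO-IMC. Our contributions are as follows.

1. At the optimal sample size, and with no dependence on $\kappa$, we prove uniqueness, exact rank recovery, incoherence, and spectral, Frobenius and entrywise error bounds (Theorem 1). These pass to all global minimizers of the factored problem, with no projection.
2. With $r^2$ times as many samples, the error bounds hold for every spectrum and for all admissible penalties at once (Theorem 2).
3. After de-biasing, the leading error term attains the oracle risk, including its constant (Theorem 3).

## 2 Nuclear-Norm-Based Estimator

### 2.1 Notations

We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms. The largest Euclidean norm of a row is $\|A\|_{2,\infty}$. The entrywise product is $A\circ B$, and $A^{\mathsf H}$ is the conjugate transpose. The map $P_\Omega$ sets the entries outside $\Omega$ to zero. We put $d=d_1+d_2$ and $n=n_1+n_2$. The symbols $C,C',C_0$ denote absolute constants.

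### 2.2 Problem Setup

The feature matrices $X_L\in\mathbb R^{d_1\times n_1}$ and $X_R\in\mathbb R^{d_2\times n_2}$ have orthonormal columns. The unknown matrix $L^*=X_LM^*X_R^\top$ has rank $r\ge1$, compact SVD $\bar U\Sigma^*\bar V^\top$, singular values $\sigma_1^*\ge\dots\ge\sigma_r^*$, and condition number $\kappa=\sigma_1^*/\sigma_r^*$. Each position belongs to $\Omega$ independently with probability $p$, and we observe

$$Y_{ij}=L^*_{ij}+E_{ij},\qquad (i,j)\in\Omega. \tag{1}$$

*Property 1 (Incoherence).* The rows of $\bar U$ and $\bar V$ have squared norm at most $\nu_0=\mu_0r/d$. The rows of $X_L$ and $X_R$ have squared norm at most $\nu_1=\mu_1n/d$.

The singular vectors lie in the feature spaces, so we may and do take $\nu_0\le\nu_1$. We write $\bar n=\mu_1n$. Note that $\bar n\ge n\ge2$ and $\mu_0r\ge2$.

*Property 2 (Bounded projections).* Every row of $X_LX_L^\top$ and of $X_RX_R^\top$ has $\ell_1$ norm at most $\Lambda$.

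Necessarily $\Lambda\ge1$. **Ordinary matrix completion is the case of identity features, where $n=d$ and $\mu_1=\Lambda=1$.** Class-indicator features also have $\Lambda=1$, and low-frequency Fourier features have $\Lambda=O(\log n)$. For dense unstructured features, $\Lambda$ can be of order $\sqrt{\bar n}$.

*Property 3 (Noise).* The $E_{ij}$ are i.i.d., symmetric and independent of $\Omega$, and $\mathbb E|E_{ij}|^k\le k!\,\sigma^k$ for all $k\ge1$.

This includes Gaussian noise of variance $\sigma^2$. For $\lambda>0$, we study

$$\min_{M\in\mathbb R^{n_1\times n_2}}\ \frac1{2p}\|P_\Omega(X_LMX_R^\top-Y)\|_F^2+\lambda\|M\|_*. \tag{2}$$

Its factored form, in which $U$ and $V$ have at least $r$ columns, is

$$\min_{U,V}\ \frac1{2p}\|P_\Omega(X_LUV^\top X_R^\top-Y)\|_F^2+\frac\lambda2\left(\|U\|_F^2+\|V\|_F^2\right). \tag{3}$$

## 3 LASSO-IMC Algorithm

Algorithm 1 lists the estimator. Problem (2) is classical, and the de-biasing step is due to Chen et al. (2019). Our contribution is their analysis.

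> **Algorithm 1** LASSO-IMC
>
> **Input:** $P_\Omega(Y)$, $X_L$, $X_R$, $p$, $\lambda$.
>
> 1: Find a minimizer $\hat M$ of (2) and set $\hat L=X_L\hat MX_R^\top$.
>
> 2: Compute the compact SVD $\hat L=\hat U\hat\Sigma\hat V^\top$.
>
> 3: Set $\hat L^{\rm db}=\hat U(\hat\Sigma+\lambda I)\hat V^\top$.
>
> **Output:** $\hat L$ and $\hat L^{\rm db}$.

Let $\mathcal S_\lambda$ denote soft thresholding of singular values, which is the proximal map of $\lambda\|\cdot\|_*$. A matrix $L=X_LMX_R^\top$ is optimal for (2) if and only if

$$L=\mathcal S_\lambda(L^*+\Xi),\qquad \Xi=X_LX_L^\top\,p^{-1}P_\Omega(Y-L)\,X_RX_R^\top-(L^*-L). \tag{4}$$

If $\|\Xi\|<\lambda$, then $L$ has rank at most $r$ and $\|L-L^*\|\le2\lambda$. The difficulty is that $L$ depends on the same samples that define $\Xi$.

We keep this dependence and expand $\Xi$ as a series of nested products of the sampling and noise matrices. Each moment of such a product is a sum indexed by graphs with even degrees. Removing paths from these graphs one at a time yields the power of $\nu_0$ needed for a sample size linear in $r$. A fixed-point argument then corrects the truncated series to an exact solution.

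The moment method was introduced to matrix completion by Candès and Tao (2010), for a linear series under stronger incoherence. The role of bridgeless graphs in bounding sums of matrix entries is known from Mingo and Speicher (2012). The resolvent expansions are standard (Kato, 1966). The theorems and their full proofs are in the appendix.

## 4 Evaluation

Our evaluation is theoretical. Table 1 compares guarantees for nuclear-norm estimators in square matrix completion with Gaussian noise. Constants are omitted, $\alpha$ bounds the entries of $L^*$, and $\gamma=\sqrt{1+\log d/(\mu_0r)}$.

**Table 1.** Guarantees for noisy matrix completion.

| Result | Samples | Lower bound required on $\sigma_r^*$ | Frobenius error |
|---|---|---|---|
| Candès and Plan (2010) | as for exact recovery | none | $\sigma d^{3/2}$ |
| Koltchinskii et al. (2011) | $d\,\mathrm{polylog}\,d$ | none | $\max\{\sigma,\alpha\}\sqrt{rd\log d/p}$ |
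| Chen et al. (2020) | $\kappa^4\mu_0^2r^2d\log^3d$ | $\kappa^2\sigma\sqrt{\mu_0rd\log d/p}$ | $\kappa^2\sigma\sqrt{rd/p}$ |
| Theorem 1 | $\mu_0rd\log d$ | $\gamma\sigma\sqrt{d/p}$ | $\gamma\sigma\sqrt{rd/p}$ |
| Theorem 2 | $\mu_0r^3d\log d$ | none | $\gamma\sigma\sqrt{rd/p}$ |

The sample size of Theorem 1 matches the lower bound of Candès and Tao (2010). The rate $\sigma\sqrt{rd/p}$ is that of the minimax lower bounds in Koltchinskii et al. (2011) and Negahban and Wainwright (2012).

We have $\gamma\le\sqrt2$ when $\mu_0r\ge\log d$. Since $\mu_0$ is only an upper bound, it can always be raised to that level. Hence $O((\mu_0r+\log d)\,d\log d)$ samples give the minimax rate with no logarithmic loss.

## 5 Conclusions

We have shown that the standard convex estimator for noisy matrix completion is accurate, exactly low-rank and incoherent at the optimal sample size, for every condition number. The same holds in IMC with bounded feature projections, where the ambient dimension drops out of the sample size.

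The results have three limits. The noise is i.i.d. and symmetric. Singular values close to $\lambda$ cost an extra factor $r^2$ in samples. The bounds deteriorate with $\Lambda$, so they are not optimal for arbitrary incoherent features.

## References

- Cai, J.-F., Lu, X., You, J. (2026). Near-optimal nonconvex matrix completion. arXiv:2609.17048.
- Candès, E., Plan, Y. (2010). Matrix completion with noise. *Proc. IEEE* 98.
- Candès, E., Tao, T. (2010). The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inf. Theory* 56.
- Chen, Y., Chi, Y., Fan, J., Ma, C., Yan, Y. (2020). Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.* 30.
- Chen, Y., Fan, J., Ma, C., Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. *PNAS* 116.
- Ding, L., Chen, Y. (2020). Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Trans. Inf. Theory* 66.
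- Hariri, E. (2026). Optimal matrix completion. arXiv:2611.40571.
- Jain, P., Dhillon, I. (2013). Provable inductive matrix completion. arXiv:1306.0626.
- Kato, T. (1966). *Perturbation Theory for Linear Operators.* Springer.
- Koltchinskii, V., Lounici, K., Tsybakov, A. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39.
- Krahmer, F., Stöger, D. (2021). On the convex geometry of blind deconvolution and matrix completion. *Comm. Pure Appl. Math.* 74.
- McRae, A. (2024). Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828.
- Mingo, J., Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262.
- Negahban, S., Wainwright, M. (2012). Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *JMLR* 13.
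- Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. AMS* 49.
- Robbins, H. (1939). A theorem on graphs, with an application to a problem of traffic control. *Amer. Math. Monthly* 46.
- Xu, M., Jin, R., Zhou, Z.-H. (2013). Speedup matrix completion with side information: application to multi-label learning. *NIPS*.
- Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X., Zhou, B. (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
- Yang, Y., Ma, C. (2026). Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.
- Yu, S., Chen, Y., Wu, H. (2022). LRSVRG-IMC: an SVRG-based algorithm for low-rank inductive matrix completion. arXiv preprint.
- Zhang, X., Du, S., Gu, Q. (2018). Fast and sample efficient inductive matrix completion via multi-phase Procrustes flow. *ICML*.

# Appendix of LASSO-IMC

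## Analysis of LASSO-IMC

Properties 1–3 are assumed throughout. In the theorems, $C$ is a sufficiently large absolute constant, and

$$\lambda_0=C\Lambda\sigma\sqrt{\frac{\bar n}{p}\left(1+\frac{\log\bar n}{\mu_0r}\right)}.$$

*Theorem 1 (LASSO-IMC).* Suppose that

$$pd^2\ge C\Lambda^2\mu_0\mu_1\,rn\log\bar n. \tag{5}$$

Fix $\lambda>0$ such that $\lambda\ge\lambda_0$ and no singular value of $L^*$ lies in $(\lambda/2,2\lambda)$. Then, with probability at least $1-\bar n^{-10}$:

(a) Problem (2) has a unique solution. Its rank is the number of singular values of $L^*$ above $\lambda$.

(b) $\|\hat L-L^*\|\le2\lambda$ and $\|\hat L-L^*\|_F\le2\lambda\sqrt r$.

(c) Every row and column of $\hat L-L^*$ has norm at most $11\Lambda\lambda\sqrt{\nu_0}$. Every entry has modulus at most $11\Lambda^2\lambda\nu_0$.

(d) $\|\hat U\|_{2,\infty},\|\hat V\|_{2,\infty}\le2\Lambda\sqrt{\nu_0}$ and $\|\hat L\|\le\sigma_1^*$.

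In particular, each positive $\lambda\in[\lambda_0,\sigma_r^*/2]$ gives rank exactly $r$. The next theorem drops the condition on the singular values and allows $\lambda$ to depend on the data.

*Theorem 2 (Arbitrary spectrum).* Suppose that $pd^2\ge C\Lambda^2\mu_0\mu_1r^3n\log\bar n$. With probability at least $1-\bar n^{-10}$, the following holds for all positive $\lambda\ge\lambda_0$: problem (2) has a unique solution, its rank is at most $r$, and it satisfies (b)–(d).

Let $\mathcal T$ be the tangent space at $L^*$ to the rank-$r$ matrices of the form $X_LMX_R^\top$. Its dimension is $r(n-r)$. Let $P_{\mathcal T}$ be the orthogonal projection onto it.

*Theorem 3 (De-biasing).* In Theorem 1, suppose also that $\lambda\le\sigma_r^*/2$. With probability at least $1-\bar n^{-10}$,

$$\left\|\hat L^{\rm db}-L^*-P_{\mathcal T}\big(p^{-1}P_\Omega E\big)\right\|_F\le C'\lambda\sqrt r\left(\Lambda\sqrt{\frac{\mu_0\mu_1rn\log\bar n}{pd^2}}+\frac{\lambda}{\sigma_r^*}+\bar n^{-5}\right).$$

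The leading term has mean squared norm exactly $\mathrm{Var}(E_{11})\,r(n-r)/p$. This is the benchmark for an oracle that knows $\mathcal T$ (Candès and Plan, 2010). For Gaussian noise and $\lambda$ of order $\sigma\sqrt{n/p}$, the remainder is of lower order whenever the bracket tends to zero.

*Remark 1 (Factored problem).* We have $\|UV^\top\|_*\le\frac12(\|U\|_F^2+\|V\|_F^2)$, with equality exactly when $U^\top U=V^\top V$. Since $\operatorname{rank}\hat M\le r$, the global minimizers of (3) are exactly these balanced factorizations of $\hat M$. By (d), they satisfy

$$\|X_LU\|_{2,\infty},\ \|X_RV\|_{2,\infty}\le2\Lambda\sqrt{\mu_0r\sigma_1^*/d}.$$

Up to the factor $2\Lambda$, this is the constraint that Zhang et al. (2018) and Yu et al. (2022) impose by projection.

## A Detailed proofs of the theorems

Dividing the data by $\lambda$, we assume that $\lambda=1$. We identify a $d_1\times d_2$ matrix $W$ with the symmetric $d\times d$ matrix $\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$. Then $\mathcal S_1$ acts on eigenvalues through $s(x)=\operatorname{sgn}(x)(|x|-1)_+$.

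Let $\mathcal V$ be the real space of the matrices $X_LMX_R^\top$ under this identification, and put

$$\Pi=\operatorname{diag}(X_LX_L^\top,X_RX_R^\top),\qquad \Phi=\operatorname{diag}(\bar U,\bar V),\qquad J=\operatorname{diag}(I_{d_1},-I_{d_2}).$$

Let $\omega_{ij}$ be the indicator of $(i,j)\in\Omega$. Let $\xi$ and $\zeta$ be the symmetric matrices identified with $(\omega_{ij}/p-1)$ and $(\omega_{ij}E_{ij}/p)$. For complex $d\times d$ matrices $W$ and for $\Xi\in\mathcal V$, define

$$\mathcal D(W)=\Pi(\xi\circ W)\Pi,\qquad Z=\Pi\zeta\Pi,\qquad \Psi(\Xi)=L^*-s(L^*+\Xi).$$

By (4), the solutions of (2) correspond one to one with the zeros of

$$\mathcal F:\mathcal V\to\mathcal V,\qquad \mathcal F(\Xi)=\Xi-Z-\mathcal D\Psi(\Xi). \tag{6}$$

The correspondence is $L=L^*-\Psi(\Xi)$ and $\Xi=Z+\mathcal D(L^*-L)$. The second map is affine, so the zero set of $\mathcal F$ is convex.

**Definition 1.** A complex $d\times d$ matrix is *thin* if it equals $FG^\top$, where $\|F\|,\|G\|\le1$ and $\|F\|_{2,\infty},\|G\|_{2,\infty}\le\sqrt{\nu_0}$. A *letter* is a deterministic thin matrix $A$ with $A=\Pi A\Pi$. A *core matrix* is a matrix of the form $\Phi S\Phi^\top$.

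Deterministic core matrices of norm at most 1 are letters. If $A,A'$ are thin and $\|B\|\le1$, then $ABA'$ is thin.

**Definition 2.** *Terms* and *words* are defined recursively. The matrix $Z$ is a term. A word is a nonempty product of terms and letters. If at least one factor of a word $W$ is a letter, then $\mathcal D(W)$ is a term. A word has *type* $(a,b)$ if $\mathcal D$ occurs $a$ times and $Z$ occurs $b$ times in it, counting all levels of nesting.

### A.1 Proof of Theorem 1

The proof uses three lemmas. Lemma 2 is the main estimate and is proved in A.2. The other two are proved in A.3. The *mass* of a complex measure is its total variation.

**Lemma 1 (Expansion).** Suppose no singular value of $L^*$ lies in $(1/2,2)$. For $\Xi\in\mathcal V$ with $\|\Xi\|\le1/4$,

$$\Psi(\Xi)=\sum_{k\ge0}\Psi_k(\Xi,\dots,\Xi).$$

Here $\Psi_k(\Xi_1,\dots,\Xi_k)$ is an integral of products $A_0\Xi_1A_1\cdots\Xi_kA_k$ against a deterministic measure of mass at most $6\cdot3^k$. Each $A_j$ is $I$ or a core matrix of norm at most 1, and at least one is such a core matrix.

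**Lemma 2 (Moments of words).** Let $T\ge1$ be an integer, let $K=\min\{\lfloor\mu_0r\rfloor,4T\}$, and put

$$\theta=\Lambda\sqrt{\frac{4T\nu_0\nu_1}{p}},\qquad \beta=\Lambda\sigma\sqrt{\frac{4T\bar n}{pK}},\qquad \|W\|_\diamond=\max\left\{\|W\|,\frac{\|W\Phi\|_{2,\infty}}{\Lambda\sqrt{\nu_0}}\right\}.$$

Suppose $\theta\le1$. For every word $W$ of type $(a,b)$ and every integer $q\ge1$ with $q\max\{a+b,1\}\le2T$,

$$\mathbb E\|W\|_\diamond^{2q}\le\bar n\,C_0^T(\theta^a\beta^b)^{2q},$$

where $C_0\ge1$ is absolute.

**Lemma 3 (Eigenvectors).** Let $\Xi\in\mathcal V$ and $\|\Xi\|\le1/15$. Let the diagonal matrix $\Delta$ hold the eigenvalues of $L^*+\Xi$ of modulus at least 1, and let $Q$ hold corresponding orthonormal eigenvectors. Then

$$Q=\sum_{j\ge0}\Xi^jF\Delta^{-j},\qquad\text{where } F=\Phi\Phi^\top F\text{ and }\|F\|\le16/15.$$

Moreover, $\Psi(\Xi)=\sum_{i,j\ge0}\Xi^iA_{i+j}(\Xi)\,\Xi^j$. Each $A_k(\Xi)$ is continuous in $\Xi$ and belongs to

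$$\mathcal A_k=\{\text{real symmetric core matrices }A:\ \|A\|\le2,\ JAJ=(-1)^{k+1}A\}.$$

*Proof (Proof of Theorem 1).* Put $\epsilon=(16\cdot84\,e\sqrt{eC_0})^{-1}$, and let $T$ be the least integer with $2^T\ge44\bar n^{20}/\epsilon$. Then $20\le T=O(\log\bar n)$. For large $C$, the hypotheses give $\theta,\beta\le\epsilon$.

**Step 1: a family of approximate solutions.** Let $x_i,y_j\in\mathbb R^d$ be the columns of $X_L$ and $X_R$, padded with zeros. The matrices $B_{ij}=x_iy_j^\top+y_jx_i^\top$ form a basis of $\mathcal V$. Each $B_{ij}/\bar n$ is a letter, because $\nu_1/\bar n=1/d\le\nu_0$.

For complex $h=(h_{ij})$ with $|h_{ij}|\le1$, set

$$H=\delta\sum_{i,j}h_{ij}B_{ij},\qquad \delta=\frac{\epsilon}{\bar nn_1n_2}\ge\epsilon\bar n^{-3}.$$

We will choose $h$ to cancel the truncation error. Define

$$\Xi_1=Z+H+\mathcal D\Psi_0,\qquad \Xi_t=\sum_{k\ge1}\ \sum_{t_1+\dots+t_k=t-1}\mathcal D\Psi_k(\Xi_{t_1},\dots,\Xi_{t_k})\quad(t\ge2), \tag{7}$$

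where all $t_i\ge1$. Let $\Theta(h)=\sum_{t\le T}\Xi_t$.

For real $h$, every $\Xi_t$ lies in $\mathcal V$. Indeed, for $t\ge2$ it is the image under $\mathcal D$ of a Taylor coefficient of the $\mathcal V$-valued function $z\mapsto\Psi(\sum_{u<t}z^u\Xi_u)$.

**Step 2: bounds uniform in $h$.** Expand (7) using Lemma 1. Then $\Xi_t$ is an integral, against a deterministic measure of some mass $m_t$, of expressions

$$\epsilon^c\cdot(\text{a monomial in }h)\cdot W,\qquad W\text{ a word of type }(a,b),\quad a+b+c=t.$$

The partial sums $\varrho_t=\sum_{u\le t}m_u84^{-u}$ satisfy $\varrho_0=0$ and

$$\varrho_t\le\frac1{84}\left(2+\frac6{1-3\varrho_{t-1}}\right).$$

By induction, $\varrho_t\le1/6$, so $m_t\le84^t$. A product $\Xi_{t_1}\cdots\Xi_{t_j}$ with $t=\sum t_i$ therefore has a representation of the same form, with mass at most $84^t$.

For $t\le T$, take $q=\lceil T/t\rceil$, so that $T\le qt\le2T$. Lemma 2, Minkowski's inequality and $\bar n\le e^T$ give

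$$\Big(\mathbb E\sup_h\|\Xi_{t_1}\cdots\Xi_{t_j}\|_\diamond^{2q}\Big)^{1/2q}\le(84\epsilon)^t(eC_0)^{T/2q}\le(16e)^{-t}.$$

By Markov's inequality, each of the fewer than $2^T$ bounds

$$\sup_h\|\Xi_{t_1}\cdots\Xi_{t_j}\|_\diamond\le16^{-t},\qquad t=t_1+\dots+t_j\le T, \tag{8}$$

fails with probability at most $e^{-2T}$.

Put $\Xi_1'=\mathcal D\Psi_0$ and $\Xi_t'=\Xi_t$ for $t\ge2$. All words in $\Xi_t'$ have $a\ge1$. The same argument gives, with the same failure probability for each $t\le T$,

$$\sup_h\|\Xi_t'\|\le(\theta/\epsilon)16^{-t}. \tag{9}$$

We also need a crude bound on $\mathcal D$. If $W=\Pi W\Pi$, then $|W_{uv}|\le\nu_1\|W\|$, and so $\|\mathcal DW\|\le\nu_1^2\sum_{u,v}|\xi_{uv}|\,\|W\|$. The coefficient has mean at most $2\bar n^2$. With probability at least $1-2\bar n^{-13}$, therefore,

$$\|\mathcal DW\|\le\bar n^{15}\|W\|\quad\text{whenever }W=\Pi W\Pi. \tag{10}$$

Together, (8)–(10) fail with probability at most $e^{-T}+2\bar n^{-13}\le\bar n^{-10}$. We now assume that they hold. In particular, $\|\Theta(h)\|\le1/15$.

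**Step 3: the exact solution.** For real $h$, Lemma 1 and (7) give

$$\mathcal F(\Theta(h))=H-\mathcal D\Upsilon,\qquad \Upsilon=\sum_{k\ge1}\ \sum_{\substack{t_1,\dots,t_k\le T\\ t_1+\dots+t_k\ge T}}\Psi_k(\Xi_{t_1},\dots,\Xi_{t_k}). \tag{11}$$

The series for $\Upsilon$ converges uniformly for complex $h$ as well, and

$$\|\Upsilon\|\le2^{-T}\sum_k6\cdot3^k\Big(\sum_{t\ge1}8^{-t}\Big)^k\le11\cdot2^{-T}.$$

Put $R_{ij}(h)=\delta^{-1}x_i^\top(\mathcal D\Upsilon)y_j$. These functions are holomorphic in the open polydisc. By (10) and the choice of $T$, they satisfy $|R_{ij}|\le1/(4\bar n^2)$. For real $h$ they are real, and

$$\mathcal F(\Theta(h))=\delta\sum_{i,j}\big(h_{ij}-R_{ij}(h)\big)B_{ij}.$$

By Cauchy's estimate, all first partial derivatives of $R$ are at most $1/(2\bar n^2)$ in modulus on the real cube $\max|h_{ij}|\le1/2$. Thus $R$ maps this cube into itself and is a $\frac12$-contraction in the maximum norm. Let $\hat h$ be its fixed point. Then $\hat\Xi=\Theta(\hat h)$ is a zero of $\mathcal F$.

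The derivative of $\mathcal F\circ\Theta$ at $\hat h$ is invertible. By Lemma 1, $\mathcal F$ is smooth near $\hat\Xi$, so its derivative there is onto $\mathcal V$ and hence invertible. The zero $\hat\Xi$ is therefore isolated. Since the zero set is convex, $\hat\Xi$ is the only zero.

At $\hat h$ we have $\|H\|=\|\mathcal D\Upsilon\|\le\bar n^{-5}$. With (9), this gives

$$\|\hat\Xi\|\le1/15,\qquad \|\hat\Xi-Z\|\le\theta/(15\epsilon)+\bar n^{-5}. \tag{12}$$

**Step 4: the conclusions.** We have $\hat L=\mathcal S_1(L^*+\hat\Xi)$. Weyl's inequality gives the rank in (a) and the bound $\|\hat L\|\le\sigma_1^*$. Also $\|\hat L-L^*\|\le16/15$, and the $d_1\times d_2$ difference has rank at most $2r$. This proves (b).

Consider a product $W=\Xi_{t_1}\cdots\Xi_{t_j}$ with all $t_i\le T$ and $t=\sum t_i>T$. Since $W=\Pi W$ and $\nu_1/\nu_0\le\bar n$,

$$\|W\Phi\|_{2,\infty}\le\sqrt{\nu_1}\,16^{-t}\le\sqrt{\nu_0}\,8^{-t}.$$

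For $t\le T$ we use (8). Summing over $t_1,\dots,t_j$ yields

$$\|\hat\Xi^j\Phi\|_{2,\infty}\le\Lambda\sqrt{\nu_0}\,7^{-j}\qquad(j\ge0). \tag{13}$$

Every product in $\Psi_k(\hat\Xi,\dots,\hat\Xi)$ has the form $\hat\Xi^i\Phi S\Phi^\top\hat\Xi^j$ with $\|S\|\le15^{-(k-i-j)}$. By (13), its rows have norm at most $\Lambda\sqrt{\nu_0}\,7^{-k}$, and its entries have modulus at most $\Lambda^2\nu_07^{-k}$. Since $6\sum_k(3/7)^k<11$, part (c) follows.

Finally, Lemma 3 and (13) give $\|Q\|_{2,\infty}\le\frac{16}{15}\cdot\frac76\Lambda\sqrt{\nu_0}$. The range of $Q$ contains that of $\operatorname{diag}(\hat U,\hat V)$, which proves (d). ∎

### A.2 Proof of Lemma 2

We use three classical facts.

- **Birkhoff's theorem, substochastic form.** A real square matrix whose absolute row and column sums are at most 1 is a convex combination of signed permutation matrices.
- **Grothendieck's inequality** (see Pisier, 2012). If the rows of complex matrices $F,G$ have norm at most 1, then $FG^\top/2$ is a convex combination of matrices $fg^\top$ with $|f_i|,|g_j|\le1$.
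- **Ear decomposition** (Robbins, 1939). A connected bridgeless multigraph with $e$ edges and $v$ vertices can be built from one vertex by adding $e-v+1$ ears. An ear is a path whose interior vertices are new and whose ends, possibly equal, are already present.

**Lemma 4 (Graph sums).** Consider a multigraph with $v$ vertices, $c$ components and all degrees even. Loops are allowed. Each edge $e$ has an orientation $(e^-,e^+)$ and a label $A_e$. Suppose $e_0$ labels are thin and the other $e_1$ labels equal $\Pi$. Let $v'$ be the number of components of the spanning subgraph formed by these $e_1$ edges. For any weights with $|w_u(i)|\le1$,

$$\Big|\sum_{(i_u)\in[d]^v}\ \prod_uw_u(i_u)\prod_e(A_e)_{i_{e^-}i_{e^+}}\Big|\le\Lambda^{v-v'}\nu_1^{e_1-v+v'}\,d^c\,(2\nu_0)^{e_0-v'+c}.$$

*Proof.* Choose a spanning forest of the $\Pi$-edges. It has $v-v'$ edges. By Property 2 and Birkhoff's theorem, we may replace their labels by signed permutation matrices, at a total cost of $\Lambda^{v-v'}$.

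All indices in one tree are now bijective functions of a single index. Contract each tree and absorb the signs into the weights. Permuting rows and columns keeps thin labels thin. The remaining $e_1-v+v'$ of the $\Pi$-edges become loops. Since $|\Pi_{ij}|\le\nu_1$, each can be absorbed into a weight at a cost of $\nu_1$.

We are left with $v'$ vertices, $e_0$ thin edges and $c$ components. All degrees are still even, so there is no bridge. Take an ear decomposition of each component.

Sum over the interior indices of a last ear. The result is an entry of a matrix $A_1D_1A_2\cdots D_{k-1}A_k$, where the $A_j$ are thin and the $D_j$ are diagonal with $\|D_j\|\le1$. This matrix is thin. By Grothendieck's inequality, we may replace it by some $fg^\top$ at a cost of $2\nu_0$. Absorbing $f$ and $g$ into the weights at the two ends removes the ear.

Repeat this for all $e_0-v'+c$ ears. The $c$ remaining vertices contribute at most $d$ each. ∎

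*Proof (Proof of Lemma 2).* Let $W_1,\dots,W_m$ be words, and suppose that $W_1,\dots,W_{m'}$ each have a letter as a factor. Suppose that $\mathcal D$ occurs $N_s$ times and $Z$ occurs $N_z$ times in total. Put $N=N_s+N_z$, and assume $N,m\le4T$. We claim that

$$\Big|\mathbb E\sum_{i=1}^d\prod_{l=1}^m(W_l)_{ii}\Big|\le C^T\,d\,\nu_0^{m'}\nu_1^{m-m'}\,\theta^{N_s}\beta^{N_z}. \tag{14}$$

In this proof, $C$ may change from line to line.

The claim implies the lemma. The conjugate transpose of a word is a word of the same type. For the spectral norm, take $m=1$, $m'=0$ and $W_1=(WW^{\mathsf H})^q$, and use $d\nu_1=\bar n$. For the row norm, $W=\Pi W$ and Jensen's inequality give

$$\|W\Phi\|_{2,\infty}^{2q}\le\Lambda^{2q-1}\nu_1\sum_i\big((W\Phi\Phi^\top W^{\mathsf H})_{ii}\big)^q.$$

Now apply (14) with $m=m'=q$. It remains to prove (14).

**Step 1: the diagram.** A word can be written as $A_0G_1A_1\cdots G_kA_k$. Each $A_j$ is $\Pi$ or a letter, and each $G_j$ is $\zeta$ or $\xi\circ W'$ for a word $W'$.

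Represent its $(u,v)$ entry by a path from $u$ to $v$. On this path, $k+1$ *edges* labelled $A_j$ alternate with $k$ *chords*. A chord with ends $u',v'$ carries either $\zeta_{u'v'}$ (a noise chord) or $\xi_{u'v'}$ (a sampling chord). For each sampling chord, attach the path of $W'_{u'v'}$ between its ends, and continue recursively.

Start the $m$ outer paths at a common root $i$. The diagram has $2N+1$ vertices, $N$ chords and $N+N_s+m$ edges. It has two properties.

(i) The edges and the noise chords form a closed tour through all vertices. To obtain it, follow the outer paths and replace each sampling chord by its attached path.

(ii) Mark one letter edge on each attached path, which Definition 2 permits, and one on each of the first $m'$ outer paths. Deleting these $N_s+m'$ edges leaves the diagram, including its chords, connected. Indeed, every vertex of a path stays joined to one of the two ends of that path, and we induct on the depth.

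**Step 2: cumulants.** Only entries with one row index and one column index contribute. Fix which end of each chord is the row end. There are $2^N$ choices, and each is imposed by vertex weights in $\{0,1\}$.

Expand the expected product of the chord variables as a sum, over partitions $\pi$ of the chords, of products of joint cumulants. By independence, the cumulant of a block vanishes unless all its chords carry the same matrix position. In that case it does not depend on the position.

Let a block $B$ have $a_B$ sampling chords and $b_B$ noise chords. Its cumulant $\varkappa_B$ vanishes if $|B|=1$. By symmetry of the noise, it also vanishes if $b_B$ is odd. Otherwise,

$$|\varkappa_B|\le8^{|B|}a_B!\,b_B!\,p^{1-|B|}\sigma^{b_B}. \tag{15}$$

To see this, note that $(\omega_{11},\omega_{11}E_{11})$ has cumulant generating function $\log(1+p(e^x\mathbb Ee^{yE_{11}}-1))$. For complex $|x|\le1/8$ and $\sigma|y|\le1/8$, we have $|e^x\mathbb Ee^{yE_{11}}-1|\le1/2$, so this function has modulus at most $p$. Cauchy's estimate and rescaling by $1/p$ give (15).

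**Step 3: one partition.** Fix a contributing partition $\pi$. In each block, identify all row ends and identify all column ends. This leaves $v=2|\pi|+1\le N+1$ vertices, whose indices are summed with no distinctness condition.

Delete the chords. The noise chords of a block are parallel and even in number, so all degrees are even by (i). Lemma 4 applies, with $e_0+e_1=N+N_s+m$.

By (ii), the $\Pi$-edges, the $e_0-N_s-m'$ unmarked letter edges, and one chord from each block form a connected graph. Hence $v'\le1+|\pi|+e_0-N_s-m'$, that is,

$$e_0-v'\ge N_s+m'-|\pi|-1.$$

The exponents $e_0-v'$ and $e_1-v+v'$ have sum $N+N_s+m-2|\pi|-1$. Since $\nu_0\le\nu_1$, the sum over indices is at most

$$C^T\Lambda^N(d\nu_0)^c\,\nu_0^{N_s+m'-|\pi|-1}\,\nu_1^{N+m-m'-|\pi|}. \tag{16}$$

Next we bound $c$. Let $\pi'$ be the partition induced on the noise chords. Cut the tour in (i) at the noise chords, which gives $N_z$ arcs. Merge arcs whose ends are identified by $\pi'$, and let $c(\pi')$ be the number of resulting classes. If $N_z=0$, put $c(\pi')=1$. Then

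$$c\le c(\pi')\le|\pi'|+1.$$

The first inequality holds because each class lies within one component. The second holds because one chord from each block of $\pi'$ suffices to connect the classes. Since $1\le K\le d\nu_0$, we obtain

$$(d\nu_0)^{c-|\pi'|-1}\le K^{c(\pi')-|\pi'|-1}.$$

Put $\eta=\nu_0\nu_1/p$ and $\rho=dp/(\nu_1K)$. Let $j=|\pi|-|\pi'|$ be the number of blocks without noise chords. Multiplying (15) and (16), the contribution of $\pi$ is at most

$$C^T\Lambda^Nd\,\nu_0^{m'}\nu_1^{m-m'}\Big(\frac{\sigma\nu_1}p\Big)^{N_z}\cdot\Big[\eta^{N_s-j}\prod_{B\in\pi}a_B!\Big]\cdot\Big[K^{c(\pi')-1}\prod_{B\in\pi'}\rho\,|B|!\Big]. \tag{17}$$

**Step 4: summing over the sampling chords.** Fix $\pi'$. The factor $\prod a_B!$ counts the ways to order the sampling chords within the blocks. Such an ordered partition is determined by two pieces of data:

- the set of the $j$ sampling chords that come first in the noise-free blocks;
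- a predecessor for every other sampling chord, where the first sampling chord of a block with noise points to a fixed noise chord of that block.

There are no singleton blocks, so $j\le N_s/2$. Also $4T\eta\le1$, because $\theta\le1$. The first bracket in (17) therefore sums to at most

$$\sum_{j\le N_s/2}\binom{N_s}{j}(4T\eta)^{N_s-j}\le2^{N_s}(4T\eta)^{N_s/2}. \tag{18}$$

**Step 5: summing over the noise chords.** We recognize the remaining sum as a moment of a small random matrix. Let $\Gamma$ be a $K\times K$ matrix with i.i.d. entries, each a sum of a Poisson$(\rho)$ number of independent standard Laplace variables. The entries have cumulant generating function $\rho x^2/(1-x^2)$. Their $k$-th cumulant is thus $\rho\,k!$ for even $k$ and zero for odd $k$.

Put $\Gamma_l=\Gamma$ if the tour enters its $l$-th noise chord at the row end, and $\Gamma_l=\Gamma^\top$ otherwise. Assign an index in $[K]$ to each arc and expand in cumulants. This gives

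$$\sum_{\pi'}K^{c(\pi')-1}\prod_{B\in\pi'}\rho\,|B|!=\frac1K\,\mathbb E\operatorname{tr}(\Gamma_1\cdots\Gamma_{N_z})\le\mathbb E\|\Gamma\|^{N_z},$$

where $\pi'$ runs over all partitions into blocks of even size.

Since $\rho\ge1/\eta\ge4T$, the number $x=\frac14\sqrt{4T/\rho}$ is at most $1/4$. Take a $\frac14$-net of the unit sphere in $\mathbb R^K$ with at most $9^K$ points. Then $\|\Gamma\|\le2\max f^\top\Gamma g$ over points $f,g$ of the net, and so

$$\mathbb Ee^{x\|\Gamma\|}\le81^K\exp(16\rho x^2/3)\le C^T.$$

Using $y^k\le k!\,e^y$ and $N_z\le4T$, we get

$$\mathbb E\|\Gamma\|^{N_z}\le(4T/x)^{N_z}\,\mathbb Ee^{x\|\Gamma\|}\le C^T(4T\rho)^{N_z/2}. \tag{19}$$

Finally, $\Lambda\sqrt{4T\eta}=\theta$ and $\Lambda(\sigma\nu_1/p)\sqrt{4T\rho}=\beta$. Combining (17)–(19) and summing over the $2^N$ choices of row ends proves (14). ∎

### A.3 Proofs of Lemmas 1 and 3

*Proof (Proof of Lemma 1).* Let $g(x)=x-s(x)$, which clips $x$ to $[-1,1]$. Then $\Psi(\Xi)=g(L^*+\Xi)-g(\Xi)$. For real $x\ne\pm1$,

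$$g(x)=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{z\,dz}{z-x}-\frac1{2\pi}\sum_\pm\ \mathrm{p.v.}\!\int_{\mathbb R}\frac{dt}{\pm1+\mathrm it-x}.$$

The eigenvalues of $L^*+\Xi$ and of $\Xi$ avoid $\pm1$, so this formula applies to both matrices.

On the circle and on the lines $\operatorname{Re}z=\pm1$, write

$$(z-L^*)^{-1}=z^{-1}(I+2A_z),\qquad A_z=\tfrac12L^*(z-L^*)^{-1}.$$

The matrix $A_z$ is a core matrix. Each eigenvalue $x$ of $L^*$ has $|x|\le1/2$ or $|x|\ge2$, so $|z-x|\ge|x|/2$. Hence $\|A_z\|\le1$, however large $\sigma_1^*$ is.

The Neumann series gives

$$(z-L^*-\Xi)^{-1}-(z-\Xi)^{-1}=\sum_{k\ge0}z^{-k-1}\Big[(I+2A_z)\big(\Xi(I+2A_z)\big)^k-\Xi^k\Big].$$

The term $k=0$ integrates to $g(L^*)$, a core matrix of norm at most 1. For $k\ge1$, multiply out the bracket. The product with no factor $A_z$ cancels, and the other coefficients sum to at most $3^{k+1}$. The weight $|z|^{-k-1}$ has total mass at most $1+\frac12+\frac12=2$ on the three contours. This gives the mass bound. It also gives absolute convergence for $\|\Xi\|\le1/4$, which justifies integrating term by term. ∎

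*Proof (Proof of Lemma 3).* Put $F=L^*Q\Delta^{-1}$. The eigenvector equation reads $Q=F+\Xi Q\Delta^{-1}$. This bounds $\|F\|$, and iterating it gives the series for $Q$. Consequently,

$$s(L^*+\Xi)=Q\,s(\Delta)Q^\top=\sum_{i,j\ge0}\Xi^iG_{i+j}\Xi^j,\qquad G_k=Fs(\Delta)\Delta^{-k}F^\top.$$

Set $A_0=L^*-G_0$ and $A_k=-G_k$ for $k\ge1$. For $k\ge1$ we have $\|A_k\|\le(16/15)^2$. Since $\|\Psi(\Xi)\|\le16/15$,

$$\|A_0\|\le\tfrac{16}{15}+\left(\tfrac{16}{15}\right)^2\left(\left(\tfrac{15}{14}\right)^2-1\right)<2.$$

Finally, $G_k=L^*f_k(L^*+\Xi)L^*$, where $f_k(x)=s(x)x^{-k-2}$ is taken to be zero on $[-1,1]$. The function $f_k$ is continuous and satisfies $f_k(-x)=(-1)^{k+1}f_k(x)$. Since $JWJ=-W$ for $W\in\mathcal V$, the continuity and parity claims follow. ∎

### A.4 Proofs of Theorems 2 and 3

*Proof (Proof of Theorem 2).* Keep $\epsilon$ and $T$ from A.1. The hypotheses now give $2r\theta\le\epsilon$ and $\beta\le\epsilon$. Lemma 1 is unavailable, so we treat the core matrices of Lemma 3 as further parameters.

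For $A=(A_k)_{k<T}\in\prod_{k<T}\mathcal A_k$, run the recursion (7) up to $t=T$ with

$$\Psi_k(\Xi_1,\dots,\Xi_k)=\sum_{j=0}^k\Xi_1\cdots\Xi_j\,A_k\,\Xi_{j+1}\cdots\Xi_k. \tag{20}$$

This has mass $2(k+1)\le6\cdot3^k$. By the symmetry and parity of $A_k$, the matrices $\Xi_t$ and their sum $\Theta(h,A)$ lie in $\mathcal V$ for real $h$.

*Uniform bounds.* The $(2r)^2$ clock-and-shift matrices $O_u$ are unitary and form an orthogonal basis of $\mathbb C^{2r\times2r}$. A core matrix of norm at most 1 therefore equals $\sum_uc_u\Phi O_u\Phi^\top$ with $\sum|c_u|^2\le1$.

An expression of type $(a,b)$ in the expansion contains exactly $a$ variable core matrices. Let $W_{u_1,\dots,u_a}$ be the word obtained by replacing them with the letters $\Phi O_{u_l}\Phi^\top$. By Cauchy–Schwarz, the supremum of the norm of the expression over all core matrices of norm at most 1 is at most

$$\Big(\sum_{u_1,\dots,u_a}\|W_{u_1,\dots,u_a}\|_\diamond^2\Big)^{1/2}.$$

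By Minkowski's inequality, this quantity obeys the bound of Lemma 2 with $2r\theta$ in place of $\theta$.

After rescaling, the $\Xi_t$ depend on $\lambda$ only through a scalar $\lambda_0/\lambda\le1$ multiplying $Z$. We treat this scalar like a coordinate of $h$. Step 2 of A.1 then proves (8) uniformly in $h$, $A$ and $\lambda$. It also gives, for all core matrices $G$,

$$\|\mathcal D(\Xi_{t_1}\cdots\Xi_{t_i}\,G\,\Xi_{t_{i+1}}\cdots\Xi_{t_k})\|\le16^{-t-1}\|G\|,\qquad 0\le t=\textstyle\sum t_l<T. \tag{21}$$

There are at most $2T2^T$ events, and $2T2^Te^{-2T}\le e^{-T}$. With (10), the total failure probability is still at most $\bar n^{-10}$.

*Existence.* Fix $\lambda$. Given real $(h,A)$, put $A_k'=A_k(\Theta(h,A))$ for all $k\ge0$, as in Lemma 3. Define $\Upsilon$ and $R$ as in Step 3 of A.1, using $A_k'$ in (20). As before, $|R_{ij}|\le1$.

The map $(h,A)\mapsto(R,(A_k')_{k<T})$ is continuous and sends the compact convex set $[-1,1]^{n_1n_2}\times\prod_{k<T}\mathcal A_k$ into itself. By Brouwer's theorem, it has a fixed point. There, Lemma 3 gives identity (11), so $\hat\Xi=\Theta(h,A)$ is a zero of $\mathcal F$. Step 4 of A.1 now gives rank at most $r$ and (b)–(d).

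*Uniqueness.* The loss is strictly convex in the observed entries, so any other solution $L'$ agrees with $\hat L$ on $\Omega$. Thus $W=L'-\hat L$ satisfies $\mathcal DW=-W$.

The two solutions also have the same negative loss gradient, namely $g(L^*+\hat\Xi)$, and it is a nuclear-norm subgradient at both. Their ranges therefore lie in the span of its eigenvectors with eigenvalues $\pm1$. This span is the range of $Q$, so $W=QSQ^\top$ with $\|S\|=\|W\|$.

Use (21) for $t<T$ and (10) for $t\ge T$. In both cases the left side of (21) is at most $\frac1{16}8^{-t}\|G\|$. Summing gives

$$\|\mathcal D(\hat\Xi^iG\,\hat\Xi^j)\|\le\tfrac1{16}7^{-i-j}\|G\|.$$

Inserting the series for $Q$ from Lemma 3, we obtain

$$\|W\|=\|\mathcal DW\|\le\tfrac1{16}\left(\tfrac{16}{15}\right)^2\left(\tfrac76\right)^2\|W\|.$$

The coefficient is less than 1, so $W=0$. ∎

*Proof (Proof of Theorem 3).* We work on the event of A.1. The matrix $\hat L^{\rm db}$ is the best rank-$r$ approximation of $L^*+\hat\Xi$. In symmetric form,

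$$\hat L^{\rm db}=L^*+\hat\Xi-\frac1{2\pi\mathrm i}\oint_{|z|=\sigma_r^*/2}z\,(z-L^*-\hat\Xi)^{-1}dz.$$

Expand the resolvent in $\hat\Xi$, using $\|(z-L^*)^{-1}\|\le2/\sigma_r^*$ on the contour.

- The term of order zero integrates to zero.
- The term of order one integrates to $(I-\Phi\Phi^\top)\hat\Xi(I-\Phi\Phi^\top)=\hat\Xi-P_{\mathcal T}\hat\Xi$.
- The term of order $k\ge2$ contributes at most $\|\hat\Xi\|(2\|\hat\Xi\|/\sigma_r^*)^{k-1}$ in norm.

Since $\|P_{\mathcal T}W\|\le2\|W\|$ on $\mathcal V$, we conclude that

$$\|\hat L^{\rm db}-L^*-P_{\mathcal T}Z\|\le2\|\hat\Xi-Z\|+3\|\hat\Xi\|^2/\sigma_r^*.$$

As a $d_1\times d_2$ matrix, the difference on the left has rank at most $3r$. Also $P_{\mathcal T}Z=P_{\mathcal T}(p^{-1}P_\Omega E)$. Applying (12) and undoing the scaling by $\lambda$ completes the proof. ∎
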